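# Exact Phase Transitions of the Weighted Homotopy Method for Group-Sparsity-Constrained Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—The weighted homotopy method for group sparse recovery exempts a set of groups from the $\ell_{2,1}$ penalty and enlarges this set along a schedule. This paper asks how many measurements a given schedule needs. We answer in closed form for Gaussian matrices and large groups, when each weighted subproblem is solved before the set is identified again. Above an explicit threshold, recovery is stable for all supports and amplitudes. Below it, the worst-case error is unbounded. For $s\ll N$ nonzero groups of size $d$ among $N$ groups, a fixed set size needs $2sd$ measurements, and doubling the size needs at least $\frac76sd$, however many stages are used. The optimal schedule approaches the limit $sd$ exponentially fast in the number of stages. We also show that with $T$ convex programs in total, the best threshold for the undersampling ratio is $1-(1-s/N)^{2^T/(2^T-1)}$. The case $T=1$ is the known phase transition of the group LASSO.**

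***Index Terms*—Group sparse, homotopy, iterative weighted thresholding, phase transition, support identification.**

## I. Introduction

Many high-dimensional signals are nonzero on only a few predefined groups of coordinates, and can therefore be recovered from few measurements. Let $\boldsymbol x^\dagger\in\mathbb R^n$ consist of $N$ groups of size $d$, at most $s$ of them nonzero, and let $\boldsymbol b=\mathbf A\boldsymbol x^\dagger+\boldsymbol e\in\mathbb R^m$. The recovery problem is

$$\min_{\boldsymbol x}\ f(\boldsymbol x)=\tfrac12\|\mathbf A\boldsymbol x-\boldsymbol b\|^2\quad\text{s.t. }\|\boldsymbol x\|_{2,0}\le s.\tag{1}$$

Even with a known support, $sd$ measurements are necessary. We first recall how close existing methods come to this limit for Gaussian matrices.

The standard convex relaxation is the group LASSO [2]. For large groups its phase transition is $m/n=1-(1-s/N)^2$, or about $2sd$ measurements [3], [4]. Message passing with James–Stein shrinkage removes the factor two as $d\to\infty$ [4], [5]. That guarantee concerns the limiting mean squared error for a signal independent of the matrix.

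Another approach removes the penalty from an estimated support and solves again. This is the iterative support detection of Wang and Yin [6], which is closely related to the trimmed LASSO [7]. Wang and Yin left a recovery guarantee for the iteration open. Khajehnejad et al. [8] proved that one reweighting step strictly improves the scalar threshold for certain amplitude distributions, without determining the new threshold. Sharp results are available when the weights are independent of the matrix [9], and for reweighted least squares with fresh data in every iteration [10]. To our knowledge, **no exact threshold has been proved for a reweighted group LASSO that computes its weights from the same matrix.**

Jiang, Huang, Chen, and Zhu [1] derive such 0-1 weights from a Lagrangian reformulation of (1). Their algorithm HIWT-GSC increases both the multiplier and the number of unpenalized groups, which we call the budget. They use three schedules: the fixed budget $s$, suggested when $s$ is known, the default $s/4,s/2,s$, and linear growth in steps of $s/10$. Their stationarity guarantee does not distinguish between these. This raises the question of **how many measurements a given schedule needs, and which schedule is best.**

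Our contributions are the following.

(i) We give the group norms of the solution of the weighted subproblem in closed form, up to a small error. The formula holds for all choices of the unpenalized set at once, so that set may depend on the matrix.

(ii) We determine the phase transition of every schedule (Theorem 1). For $s\ll N$, the three schedules of [1] need $2sd$, $\frac54sd$, and $\frac{11}{10}sd$ measurements. We also find the optimal schedule of each length.

(iii) We determine the best phase transition attainable with $T$ convex programs (Theorem 2). In particular, $\lceil\log_2(4/\varepsilon)\rceil$ programs give exact and stable recovery from $(1+\varepsilon)sd$ measurements once $d\ge C_0\ln(3N/s)$. Unlike the guarantees in [4], [5], this holds in finite dimensions, for arbitrary noise, and for supports and amplitudes chosen after the matrix.

Section II defines the algorithm and the model. Section III solves the subproblem, and Section IV studies support identification. Section V gives the phase transitions, and Section VI concludes. All proofs are in the appendices.

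## II. Preliminaries

### A. Notations

We write $\boldsymbol x_i\in\mathbb R^d$ for the $i$-th group of $\boldsymbol x$. TABLE I lists the other notations.

TABLE I. Notations

| Notation | Description |
|---|---|
| $\mu,\ \kappa,\ \rho,\ \delta$ | $m/d,\ \ m/(sd),\ \ s/N,\ \ m/n=\rho\kappa$ |
| $\mathbb K$ | Set of nonzero groups of $\boldsymbol x^\dagger$ (true groups) |
| $\mathbb A_k(\boldsymbol z)$ | $k$ groups of largest norm, ties broken arbitrarily |
| $\psi_{\mathbb S}(\boldsymbol x)$ | $\sum_{i\notin\mathbb S}\lVert\boldsymbol x_i\rVert$ |
| $F(\mathbb S)$ | $\lvert\mathbb S\setminus\mathbb K\rvert/s$, which counts false groups |

For $0\le t\le\kappa$, define

$$\theta(t)=\sqrt{\frac{1-\delta}{1-\rho t}},\quad \phi(t)=\frac{\kappa-t}{1+\theta(t)},\quad V(t)=t+\phi(t),\quad Q(t)=\frac{\kappa-t}{\theta(t)}.$$

Since $\rho(\kappa-t)=(1-\rho t)(1-\theta^2)$, we have

$$1-\rho V(t)=\sqrt{(1-\delta)(1-\rho t)}.\tag{2}$$

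Hence $V'=\theta/2\in(0,\frac12]$ and $\phi$ is decreasing. Also, $Q(t)+t=\kappa+(\kappa-t)(1/\theta-1)$ is nonincreasing and at least $\kappa$.

### B. The homotopy algorithm

With $p=2$, $q=1$, and zero weights on $\mathbb S$, the Lagrangian of [1] gives the convex subproblem

$$\mathrm P(\mathbb S,\lambda,\boldsymbol b):\qquad\min_{\boldsymbol x}\ f(\boldsymbol x)+\lambda\psi_{\mathbb S}(\boldsymbol x).$$

For $\lambda=0$ we mean the limiting problem $\min\{\psi_{\mathbb S}(\boldsymbol x):\mathbf A\boldsymbol x=\boldsymbol b\}$.

**Algorithm 1:** Weighted homotopy with budgets $0\le k_0\le\dots\le k_{T-1}\le s$

1. Set $\boldsymbol z^{-1}\leftarrow\mathbf A^\top\boldsymbol b$.
2. For rounds $l=0,\dots,T-1$:
   - identify $\mathbb S^l\leftarrow\mathbb A_{k_l}(\boldsymbol z^{l-1})$;
   - take a solution $\boldsymbol x^l$ of $\mathrm P(\mathbb S^l,\lambda_l,\boldsymbol b)$;
   - set $\boldsymbol z^l\leftarrow\boldsymbol x^l-\nabla f(\boldsymbol x^l)/L_l$;
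   - debias by minimizing $f$ over vectors supported on $\mathbb A_s(\boldsymbol x^l)$.
3. Return the debiased vector $\hat{\boldsymbol x}$ with the smallest $f$.

Algorithm 1 differs from HIWT-GSC in two respects. It holds the weights fixed until the subproblem is solved, whereas [1] updates them after every proximal gradient step. It also returns the best round instead of the last. A *run* is any execution, with any choice among ties and solutions.

### C. Assumptions

Fix $\gamma\in(0,\frac12]$.

(A1) The entries of $\mathbf A$ are i.i.d. $\mathcal N(0,1/m)$, with $1+\gamma\le\kappa\le1/\gamma$ and $\delta\le1-\gamma$.

(A2) Unit vectors $\boldsymbol u_1,\dots,\boldsymbol u_N\in\mathbb R^d$ are fixed independently of $\mathbf A$ and are unknown to the algorithm. The signal lies in
$$\mathbb X=\{\boldsymbol x:\boldsymbol x_i=a_i\boldsymbol u_i,\ \boldsymbol a\in\mathbb R^N,\ \|\boldsymbol a\|_0\le s\}.$$

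(A3) $0\le\lambda_l\le\bar\lambda$ and $L_l\ge\gamma$. These parameters may be chosen adaptively.

On $[0,1]$ we then have $\sqrt\gamma\le\theta<1$ and $\phi\ge\gamma/2$. The constants $C,c>0$ and those in $O(\cdot)$ depend only on $\gamma$. The lemmas assume that $\epsilon$ is small and $s$ is large in terms of $\gamma$.

*Definition 1:* Algorithm 1 is **stable** if every run satisfies
$$\|\hat{\boldsymbol x}-\boldsymbol x^\dagger\|\le C_0(\|\boldsymbol e\|+\bar\lambda\sqrt s)\quad\text{for all }\boldsymbol x^\dagger\in\mathbb X\text{ and all }\boldsymbol e.$$
It is **unstable** if there is $\boldsymbol x^\dagger\in\mathbb X$ such that, for all large $\Lambda$, every run on the noiseless data $\mathbf A(\Lambda\boldsymbol x^\dagger)$ returns a vector that vanishes on a true group.

Stability gives exact recovery when $\boldsymbol e=0$ and $\bar\lambda=0$. Instability makes the worst-case error infinite. A dichotomy of this kind was studied for the LASSO in [11].

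*Definition 2:* A property holds **for large groups** if there are $C_0,c_0>0$ such that it has probability at least $1-12\exp(-c_0m)$ whenever $s\ge C_0$ and $d\ge C_0\ln(3N/s)$.

## III. The Subproblem and Its Closed-Form Solution

### A. Regular matrices

For a set $\mathbb K$ of groups, let $\mathbf P_i=\mathbf I-\boldsymbol u_i\boldsymbol u_i^\top$ if $i\in\mathbb K$, and $\mathbf P_i=\mathbf I$ otherwise. Put $\mathbf G=\sqrt\mu\,\mathbf A$ and
$$\mathbb D_{\mathbb K}=\{\boldsymbol\beta:\mathbf P_i\boldsymbol\beta_i=\boldsymbol\beta_i,\ 1-\epsilon\le\|\boldsymbol\beta_i\|\le1+\epsilon\text{ for all }i\}.$$

*Definition 3:* $\mathbf A$ is **$\epsilon$-regular** if, for all $|\mathbb K|\le s$, all $\boldsymbol h\in\mathbb R^n$, and all unit vectors $\boldsymbol\nu\in\mathbb R^m$,

$$(1+\epsilon)\textstyle\sum_i\|\mathbf P_i\boldsymbol h_i\|+\|\mathbf G\boldsymbol h\|\ge(1-\epsilon)\sqrt\mu\,\|\boldsymbol h\|,\tag{3}$$
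$$\operatorname{dist}(\mathbf G^\top\boldsymbol\nu,\mathbb D_{\mathbb K})\le(1+\epsilon)\sqrt\mu.\tag{4}$$

*Lemma 1:* If $d\ge80\epsilon^{-2}\ln(3N/s)$, then $\mathbf A$ is $\epsilon$-regular with probability at least $1-12\exp(-\epsilon^2m/64)$.

The proof uses Gordon's comparison theorem [12]. Inequality (4) is a group version of the Wasserstein bound of Montanari and Zhou [14]. In the remaining lemmas, $\mathbf A$ is $\epsilon$-regular, $\boldsymbol x^\dagger\in\mathbb X$, and $\eta=C\epsilon^{1/3}$ with $C$ large enough.

### B. Group norms of a solution

*Definition 4:* A solution $\boldsymbol x$ of $\mathrm P(\mathbb S,\lambda,\boldsymbol b)$, and the round that produces it, are **far** if $\|\boldsymbol e\|+4\lambda\sqrt\mu/\gamma<\epsilon\|\boldsymbol x-\boldsymbol x^\dagger\|$.

*Lemma 2:* Let $|\mathbb S|=ts\le s$, let $\boldsymbol x$ be far, and let $\boldsymbol z=\boldsymbol x-\nabla f(\boldsymbol x)/L$ with $L\ge\gamma$. Put
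$$\sigma=\|\boldsymbol x-\boldsymbol x^\dagger\|/\sqrt\mu,\qquad r_i=\sqrt{1+\|\boldsymbol x_i^\dagger\|^2/\sigma^2}.$$

(i) For all but at most $\eta s$ groups, $\|\boldsymbol z_i\|/\sigma$ is within $\eta$ of $r_i$ if $i\in\mathbb S$, and within $\eta$ of $r_i-\theta(t)$ if $i\notin\mathbb S$. We call such groups *ordinary*.

(ii) $\big|\sum_{i\in\mathbb K\setminus\mathbb S}(1-1/r_i)-\phi(t)s\big|\le\eta s$.

Thus the solution behaves like a soft-thresholded noisy copy of the signal, as is familiar for fixed convex penalties [4], [15]. Here the description holds simultaneously for all $\mathbb S$ and all signals in $\mathbb X$, and its error is relative to $\sigma$.

*Lemma 3:* If $|\mathbb S|=ts\le s$ and $|\mathbb K\setminus\mathbb S|>(\phi(t)+\eta)s$, then $\boldsymbol x^\dagger$ does not solve $\mathrm P(\mathbb S,0,\mathbf A\boldsymbol x^\dagger)$.

## IV. Analysis of Support Identification

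### A. Entry and removal of false groups

We first show that the budget can grow from $ts$ to $V(t)s$ while admitting almost no new false groups.

*Lemma 4:* In the setting of Lemma 2, let $\mathbb S'=\mathbb A_{t's}(\boldsymbol z)$ with $t\le t'\le1$. Then

$$F(\mathbb S')\le F(\mathbb S)+(t'-V(t))_++4\eta,\tag{5}$$
$$F(\mathbb S)\ge V(t)-1-\eta.\tag{6}$$

Repeating a budget removes false groups, unless there are many of them.

*Lemma 5:* Suppose $R\ge2$ consecutive rounds are far and have the same budget $ts$. Put $\chi=\eta+\sqrt{2\eta+2/(R-1)}$. Then the set $\mathbb S$ of one of these rounds satisfies
$$F(\mathbb S)\le2\chi\qquad\text{or}\qquad F(\mathbb S)\ge Q(t)+t-1-C\chi.$$

### B. Trapped and hidden groups

The next two lemmas show that $Q$ and $V$ cannot be improved. A run is *ideal* if $\boldsymbol e=0$ and all $\lambda_l=0$.

*Lemma 6:* Let the groups in $\mathbb I\subseteq\mathbb K$ have equal norms in $\boldsymbol x^\dagger$. In an ideal run, put $\Delta_l=|\mathbb I\setminus\mathbb S^l|/s-Q(k_l/s)$. If $\Delta_l\ge\gamma/4$ and $l<T-1$, then $\Delta_{l+1}\ge\Delta_l-\eta$.

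*Definition 5:* A signal **survives** $l$ rounds if every ideal run satisfies $|\mathbb K\setminus\mathbb S^{l'}|>(\phi(k_{l'}/s)+\eta)s$ for all $l'<l$.

*Lemma 7:* For almost every $\epsilon$-regular $\mathbf A$, the following holds for every nonzero $\boldsymbol x^\dagger\in\mathbb X$ that has rational amplitudes and survives $l$ rounds.

(i) There is $\varsigma>0$ such that all runs with $\|\boldsymbol b-\mathbf A\boldsymbol x^\dagger\|\le\varsigma$ and multipliers at most $\varsigma$ have the same sets $\mathbb S^{l'}$ for $l'\le\min\{l,T-1\}$, and the same sets $\mathbb A_s(\boldsymbol x^{l'})$ for $l'<l$.

(ii) If $l=T$ and $|\mathbb K|\le s-T$, then Algorithm 1 is unstable.

## V. Phase Transitions of the Homotopy Method

### A. The threshold of a schedule

A *schedule* is a sequence $0\le t_0<\dots<t_J=1$ with all $t_js$ integers. Stage $j$ uses the budget $t_js$ for $R$ rounds, so $T=(J+1)R$. Define

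$$\Gamma=\min\Big\{Q(t_0),\ \min_{1\le j\le J}\big[V(t_{j-1})+Q(t_j)\big]\Big\}.\tag{7}$$

*Theorem 1:* Under (A1)–(A3), the following statements hold.

(i) There is $R_0=R_0(\gamma)$ such that, if $\Gamma\ge1+\gamma$ and $R\ge R_0$, then Algorithm 1 is stable for large groups. The constants depend only on $\gamma$ and $R$.

(ii) If $\Gamma\le1-\gamma$ and $N\ge2s$, then for every $R\ge1$ Algorithm 1 is unstable for large groups. The constants depend only on $\gamma$ and $T$.

The transition is therefore at $\Gamma=1$, for all multipliers and step sizes allowed by (A3). To defeat stage $j$, a signal needs $V(t_{j-1})s$ large groups, which mask its other groups during the earlier stages. It needs another $Q(t_j)s$ small groups to keep the false selections in place. Failure is possible when both fit within $s$ groups.

*Corollary 1:* As $\rho\to0$, the threshold for $m/(sd)$ tends to

$$\kappa^\star=\max\Big\{1+t_0,\ \max_{1\le j\le J}\frac{2+2t_j-t_{j-1}}3\Big\},\tag{8}$$

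and $\kappa\ge\kappa^\star+\gamma$ implies $\Gamma\ge1+\gamma$ for every $\rho$. Up to rounding of the budgets, the minimum of (8) over schedules with $J+1$ stages is

$$1+\frac1{3\cdot2^J-2},\qquad\text{attained at}\quad t_j=1-\frac{3(2^{J-j}-1)}{3\cdot2^J-2}.$$

TABLE II. Thresholds for $s\ll N$

| Schedule | Stages | $\kappa^\star$ |
|---|---|---|
| Fixed budget [1] | 1 | $2$ |
| Default $(1/4,1/2,1)$ [1] | 3 | $5/4$ |
| Doubling from $2^{-J}$, $J\ge3$ | $J+1$ | $7/6$ |
| Linear with step $1/10$ [1] | 10 | $11/10$ |
| Optimal $(1/4,1)$ | 2 | $5/4$ |
| Optimal $(1/10,7/10,1)$ | 3 | $11/10$ |
| Optimal | 10 | $1+1/1534$ |

TABLE II shows that the schedule matters even when $s$ is known, since the fixed budget gains nothing over the group LASSO. Doubling stalls at $7/6$ because its largest increment comes last. The optimal schedule halves its increment at each stage.

### B. The threshold for $T$ convex programs

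We now count every subproblem. Let $\alpha_0=0$ and $\alpha_{l+1}=V(\alpha_l)$. By (2),
$$\rho\,\alpha_l=1-(1-\delta)^{1-2^{-l}}.$$

*Theorem 2:* Under (A1)–(A3), the following statements hold, with constants depending only on $\gamma$ and $T$.

(i) If $\alpha_T\ge1+\gamma$, then Algorithm 1 with $k_l=\lfloor s\min\{1,\alpha_l\}\rfloor$ is stable for large groups.

(ii) If $\alpha_T\le1-\gamma$, then Algorithm 1 is unstable for large groups, for every choice of the $T$ budgets.

The boundary $\alpha_T=1$ is the curve

$$\frac mn=1-\Big(1-\frac sN\Big)^{2^T/(2^T-1)}.\tag{9}$$

For $s\ll N$, one, two, and three programs need $2sd$, $\frac43sd$, and $\frac87sd$ measurements. Since $V(t)\ge(\kappa+t)/2$, we have $\alpha_T\ge\kappa(1-2^{-T})$. Hence $\kappa\ge1+\varepsilon$ with $\varepsilon\le1$ gives $\alpha_T\ge1+\varepsilon/2$ for $T=\lceil\log_2(4/\varepsilon)\rceil$.

### C. The hard signals

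The signals in the two converses depend on $\mathbf A$ and have amplitudes on several scales. The first feature can be removed for sparse signals, while the second is necessary.

*Proposition 1:* (i) In Theorems 1(ii) and 2(ii), let $\rho$ be small in terms of $\gamma$ and $T$. For every $M$, there is a fixed signal whose noiseless error exceeds $M$ with probability at least $1-12\exp(-c_0m)-CT\sqrt\rho$.

(ii) On signals whose nonzero group norms differ by a factor of at most $B$, the budgets $(0,s)$ with $T=2$ are stable for large groups. The constants depend only on $\gamma$ and $B$.

## VI. Conclusions

We have determined how the budget schedule sets the number of Gaussian measurements needed by the weighted homotopy method. Formula (7) gives the threshold of each schedule, and (9) gives the best threshold for a given number of convex programs. Both show that the increments of the budget should shrink geometrically.

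The results require large groups, and we have not optimized the constant $C_0$. The thresholds remain open for small groups, and for the version in [1] that identifies the support after every proximal gradient step.

## Appendix A: Proof of Lemma 1

Gordon's theorem [12] concerns centered Gaussian arrays $X_{ab},Y_{ab}$ with equal variances. Suppose $\mathrm E X_{ab}X_{a'b'}-\mathrm E Y_{ab}Y_{a'b'}$ is nonpositive for $a=a'$ and nonnegative for $a\ne a'$. Then, for any constants $c_{ab}$, $\min_a\max_b(X_{ab}-c_{ab})$ stochastically dominates $\min_a\max_b(Y_{ab}-c_{ab})$. The theorem extends to continuous processes on compact sets.

Let $\mathbf M,\boldsymbol g_1,\boldsymbol g_2,g_0$ have i.i.d. $\mathcal N(0,1/d)$ entries, and let $\mathbb W$ be a compact set of pairs $(\boldsymbol p,\boldsymbol y)$ with $\|\boldsymbol p\|=1$. For unit $\boldsymbol q$, take
$$X=\langle\boldsymbol q,\mathbf M\boldsymbol p\rangle+g_0,\qquad Y=\langle\boldsymbol g_1,\boldsymbol q\rangle-\langle\boldsymbol g_2,\boldsymbol p\rangle,$$
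with offsets $\langle\boldsymbol q,\boldsymbol y\rangle$. The covariance difference is $(1-\langle\boldsymbol p,\boldsymbol p'\rangle)(1-\langle\boldsymbol q,\boldsymbol q'\rangle)/d$. Conditioning on $g_0\le0$, as in [13], gives

$$\Pr\{\exists(\boldsymbol p,\boldsymbol y)\in\mathbb W:\mathbf M\boldsymbol p=\boldsymbol y\}\le2\Pr\{\exists(\boldsymbol p,\boldsymbol y)\in\mathbb W:\|\boldsymbol g_1-\boldsymbol y\|\le\langle\boldsymbol g_2,\boldsymbol p\rangle\}.\tag{10}$$

*Proof:* Fix $\mathbb K$. Let $\boldsymbol g\in\mathbb R^n$ and $\boldsymbol g'\in\mathbb R^m$ have i.i.d. $\mathcal N(0,1/d)$ entries. Then
$$\operatorname{dist}(\boldsymbol g,\mathbb D_{\mathbb K})^2=\sum_{i\in\mathbb K}\langle\boldsymbol g_i,\boldsymbol u_i\rangle^2+\sum_i\big(\big|\|\mathbf P_i\boldsymbol g_i\|-1\big|-\epsilon\big)_+^2.$$
The mean of $\|\mathbf P_i\boldsymbol g_i\|$ lies in $[1-2/d,1]\subseteq[1-\epsilon/2,1]$. By Gaussian concentration, each term of the second sum has mean at most $(4/d)\exp(-d\epsilon^2/8)$. So the squared distance has mean at most $5s/d\le\epsilon^2\mu/16$. By concentration again, except with probability $3\exp(-\epsilon^2m/32)$,
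$$\operatorname{dist}(\boldsymbol g,\mathbb D_{\mathbb K})<\epsilon\sqrt\mu/2,\qquad\big|\|\boldsymbol g'\|-\sqrt\mu\big|<\epsilon\sqrt\mu/2.\tag{11}$$

For (3), take $\mathbf M=\mathbf G$ and the pairs with $(1+\epsilon)\sum_i\|\mathbf P_i\boldsymbol p_i\|+\|\boldsymbol y\|\le(1-\epsilon)\sqrt\mu$. Under (11), they all satisfy
$$\|\boldsymbol g'-\boldsymbol y\|>\epsilon\sqrt\mu/2+(1+\epsilon)\textstyle\sum_i\|\mathbf P_i\boldsymbol p_i\|>\langle\boldsymbol g,\boldsymbol p\rangle.$$

For (4), take $\mathbf M=\mathbf G^\top$ and the pairs with $\operatorname{dist}(\boldsymbol y,\mathbb D_{\mathbb K})\ge(1+\epsilon)\sqrt\mu$, exhausted by compact sets. Under (11), they all satisfy $\|\boldsymbol g-\boldsymbol y\|>(1+\epsilon/2)\sqrt\mu>\langle\boldsymbol g',\boldsymbol p\rangle$.

By (10), each $\mathbb K$ fails with probability at most $12\exp(-\epsilon^2m/32)$. There are at most $(3N/s)^s\le\exp(\epsilon^2m/80)$ sets $\mathbb K$. ■

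We record three consequences of regularity.

(a) If $\boldsymbol x$ has at most $(1+\gamma/2)s$ nonzero groups and $\boldsymbol x^\dagger\in\mathbb X$, then $\|\mathbf A(\boldsymbol x-\boldsymbol x^\dagger)\|\ge c\|\boldsymbol x-\boldsymbol x^\dagger\|$. This follows from (3) and the Cauchy–Schwarz inequality, because $\mathbf P_i(\boldsymbol x_i-\boldsymbol x_i^\dagger)=\mathbf P_i\boldsymbol x_i$.

(b) For unit $\boldsymbol\nu$, (4) with $\mathbb K=\emptyset$ gives $\max_i\|(\mathbf G^\top\boldsymbol\nu)_i\|\ge1-\epsilon-(1+\epsilon)\sqrt\delta\ge\gamma/4$. So $\mathbf A$ has full row rank, and by (a) every subproblem has a solution. Every solution has $\|(\nabla f(\boldsymbol x))_i\|\le\lambda$ for all $i$, and hence $\|\mathbf A\boldsymbol x-\boldsymbol b\|\le4\lambda\sqrt\mu/\gamma$.

(c) If $\boldsymbol h$ has at most $2s$ nonzero groups, then $\|\mathbf A\boldsymbol h\|\le5\|\boldsymbol h\|$. Indeed, by (4), the restriction of $\mathbf G^\top\boldsymbol\nu$ to $2s$ groups has norm at most $(1+\epsilon)(\sqrt\mu+\sqrt{2s})$.

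## Appendix B: Proof of Lemma 2

*Proof:* Rescale so that $\sigma=1$, and put $\boldsymbol h=\boldsymbol x-\boldsymbol x^\dagger$. By (b) and Definition 4,
$$\|\boldsymbol h\|^2=\mu,\qquad\|\mathbf G\boldsymbol h\|\le\epsilon\mu,\qquad\|\boldsymbol z_i-\boldsymbol x_i\|\le\epsilon.$$

*Step 1: the dual vector.* Optimality gives $\boldsymbol\nu_0$ with $\mathbf G^\top\boldsymbol\nu_0\in\partial\psi_{\mathbb S}(\boldsymbol x)$. If $\boldsymbol\nu_0=0$, then $\boldsymbol x$ is supported on $\mathbb S$, contrary to (a). Put $\tau=1/\|\boldsymbol\nu_0\|$, $\boldsymbol v=\tau\mathbf G^\top\boldsymbol\nu_0$, and $\boldsymbol y=\boldsymbol x+\boldsymbol v$. Then $|\langle\boldsymbol h,\boldsymbol v\rangle|\le\epsilon\mu$. On $\mathbb S$ we have $\boldsymbol v_i=0$. Off $\mathbb S$ we have $\boldsymbol v_i=\Pi(\boldsymbol y_i)$, where $\Pi$ projects onto the ball of radius $\tau$.

Both $\boldsymbol x_i$ and $\boldsymbol v_i$ are nonnegative multiples of $\boldsymbol y_i$. Hence $\mathbf P_i\boldsymbol h_i=\mathbf P_i\boldsymbol x_i$ and $\mathbf P_i\boldsymbol v_i$ are nonnegative multiples of one unit vector $\boldsymbol p_i$ in the range of $\mathbf P_i$. We may therefore choose a point $\boldsymbol\beta\in\mathbb D_{\mathbb K}$ nearest to $\boldsymbol v$ with $\boldsymbol\beta_i=\|\boldsymbol\beta_i\|\boldsymbol p_i$.

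Put $H=\sum_i\|\mathbf P_i\boldsymbol h_i\|$ and $\boldsymbol\xi=\boldsymbol h+\boldsymbol v-\boldsymbol\beta$. By (3), $H\ge(1-3\epsilon)\mu$. By (4),
$$\begin{aligned}0\le\|\boldsymbol\xi\|^2&=\|\boldsymbol h\|^2+\|\boldsymbol v-\boldsymbol\beta\|^2+2\langle\boldsymbol h,\boldsymbol v\rangle-2\langle\boldsymbol h,\boldsymbol\beta\rangle\\&\le\mu+(1+\epsilon)^2\mu+2\epsilon\mu-2(1-\epsilon)H.\end{aligned}$$
Consequently,
$$\|\boldsymbol\xi\|^2=O(\epsilon s),\qquad H=\mu+O(\epsilon s).\tag{12}$$

Let $\bar{\boldsymbol y}_i=\boldsymbol x_i^\dagger+\boldsymbol p_i$ and $\zeta_i=\epsilon+\|\boldsymbol\xi_i\|$. Then $\|\bar{\boldsymbol y}_i\|=r_i$ and $\|\boldsymbol y_i-\bar{\boldsymbol y}_i\|\le\zeta_i$, so

$$\big|\|\boldsymbol x_i\|-r_i\big|\le\zeta_i\ \ (i\in\mathbb S),\qquad\big|\|\boldsymbol x_i\|-(r_i-\tau)_+\big|\le\zeta_i\ \ (i\notin\mathbb S).\tag{13}$$

*Step 2: two scalar equations.* Put $\mathbb M=\mathbb K\setminus\mathbb S$ and $U=\sum_{i\notin\mathbb S\cup\mathbb K}\|\boldsymbol x_i\|$. Over $\mathbb S\cup\mathbb K$ we have $\sum\zeta_i^2=O(\epsilon s)$ and $\sum\zeta_i=O(\sqrt\epsilon s)$.

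For $i\in\mathbb S$, $\boldsymbol h_i$ is within $\zeta_i$ of $\boldsymbol p_i$. For $i\in\mathbb M$, put $\pi_i=\min\{1,\tau/r_i\}$. Both $\Pi$ and $\mathbf I-\Pi$ are nonexpansive. Thus $\boldsymbol v_i$ is within $\zeta_i$ of $\pi_i\bar{\boldsymbol y}_i$, and $\boldsymbol h_i$ is within $\zeta_i$ of $\boldsymbol p_i-\pi_i\bar{\boldsymbol y}_i$. The restrictions of $\boldsymbol h$ and $\boldsymbol v$ to $\mathbb M$ have norm $O(\sqrt s)$, the latter by (4).

Substituting into $H=\mu+O(\epsilon s)$ and $\langle\boldsymbol h,\boldsymbol v\rangle=O(\epsilon s)$ gives

$$U+\sum_{i\in\mathbb M}(1-\pi_i)=(\kappa-t)s+O(\sqrt\epsilon s),\tag{14}$$
$$\tau U=\sum_{i\in\mathbb M}(\pi_i^2r_i^2-\pi_i)+O(\sqrt\epsilon s).\tag{15}$$

*Step 3: $\tau\le1+O(\epsilon)$.* Suppose $\tau>1+\epsilon$. Then $\pi_ir_i\ge1$, so (14) and (15) give $(1+\tau)U\ge\gamma s/2$. If $i\notin\mathbb S\cup\mathbb K$ and $\boldsymbol x_i\ne0$, then $\|\boldsymbol x_i\|+\tau=\|\boldsymbol y_i\|\le1+\epsilon+\|\boldsymbol\xi_i\|$. This implies $\|\boldsymbol\xi_i\|^2\ge(\tau-1-\epsilon)\|\boldsymbol x_i\|$. By (12), $(\tau-1-\epsilon)U=O(\epsilon s)$. Hence $\tau-1-\epsilon=O(\epsilon)(1+\tau)$, which proves the bound.

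*Step 4: solving the equations.* By Step 3, $\pi_i=\tau/r_i+O(\epsilon)$, $\pi_i^2r_i^2=\tau^2+O(\epsilon)$, and $(r_i-\tau)_+=r_i-\tau+O(\epsilon)$. Put $D=\sum_{i\in\mathbb M}(1-1/r_i)$ and $Y=U+(1-\tau)|\mathbb M|$. Equations (14) and (15) become
$$Y+\tau D=(\kappa-t)s+O(\sqrt\epsilon s),\qquad\tau(Y-D)=O(\sqrt\epsilon s).$$
Their sum is $(1+\tau)Y=\mu-ts+O(\sqrt\epsilon s)$. Summing (13) over $i\notin\mathbb S\cup\mathbb K$ also gives $Y=(N-ts)(1-\tau)+O(\sqrt\epsilon N)$. Since $N-ts\ge\gamma N$,
$$\tau^2=\frac{N-\mu}{N-ts}+O(\sqrt\epsilon).$$
So $\tau=\theta(t)+O(\sqrt\epsilon)$, and then $D=\phi(t)s+O(\sqrt\epsilon s)$. This proves (ii). By (12), only $O(\epsilon^{1/3}s)$ groups have $\|\boldsymbol\xi_i\|>\epsilon^{1/3}$. For the others, (13) proves (i). ■

## Appendix C: Proof of Lemma 3

*Proof:* Put $q=|\mathbb K\setminus\mathbb S|$ and $N'=N-ts$. Suppose $\boldsymbol x^\dagger$ is a solution. Since $q>0$, there are a unit $\boldsymbol\nu$ and $\tau>0$ with $\boldsymbol v=\mathbf G^\top\boldsymbol\nu\in\tau\partial\psi_{\mathbb S}(\boldsymbol x^\dagger)$. Thus $\boldsymbol v_i=0$ on $\mathbb S$, $\boldsymbol v_i=\pm\tau\boldsymbol u_i$ on $\mathbb K\setminus\mathbb S$, and $\|\boldsymbol v_i\|\le\tau$ elsewhere. By (4) and minimization over $\tau$,
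$$\begin{aligned}(1+\epsilon)^2\mu&\ge(1-\epsilon)^2(ts+q)+q\tau^2+(N'-q)(1-\epsilon-\tau)_+^2\\&\ge(1-\epsilon)^2\big(ts+W(q)\big),\end{aligned}$$
where $W(q)=2q-q^2/N'$.

The number $q_0=\phi(t)s=N'(1-\theta)$ satisfies $W(q_0)=\mu-ts$. For $q_0\le q\le N'$ we have $W(q)-W(q_0)\ge\theta(q-q_0)$. Therefore $q\le q_0+O(\epsilon s)$, a contradiction. ■

## Appendix D: Proof of Lemma 4

*Proof:* If $\mathbb S'$ contains no ordinary group outside $\mathbb S\cup\mathbb K$, then $F(\mathbb S')\le F(\mathbb S)+\eta$.

Otherwise $\mathbb S'$ contains a group with $\|\boldsymbol z_i\|/\sigma\le1-\theta+\eta$. By Lemma 2(i), it then contains all ordinary groups of $\mathbb S$ and all ordinary groups with $r_i>1+2\eta$. Each term in Lemma 2(ii) is at most $1$, and at most $2\eta$ when $r_i\le1+2\eta$. So at least $(\phi(t)-3\eta)s$ groups of $\mathbb K\setminus\mathbb S$ have $r_i>1+2\eta$. Thus $|\mathbb S'\cap\mathbb K|\ge|\mathbb S\cap\mathbb K|+(\phi(t)-4\eta)s$, which gives (5).

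Inequality (6) follows from $(\phi(t)-\eta)s\le|\mathbb K\setminus\mathbb S|\le(1-t+F(\mathbb S))s$. ■

## Appendix E: Proof of Lemma 5

*Proof:* Give the true groups distinct ranks $1,\dots,|\mathbb K|$ in nondecreasing order of $\|\boldsymbol x_i^\dagger\|$, and give the other groups rank $0$. The total rank of any set lies in $[0,s^2]$.

Consider a transition $\mathbb S\to\mathbb S'$ that exchanges $k$ groups, and put $k'=(k-\lfloor\eta s\rfloor)_+$. At least $k'$ entering groups and $k'$ leaving groups are ordinary. For such an entering $i$ and leaving $j$, we have $r_i-\theta+\eta\ge r_j-\eta$, so $i$ has the higher rank. The entering ranks are distinct. Hence the total rank rises by at least $k'^2/2-\eta s^2$. Summing over the $R-1$ transitions shows that one of them has $k\le\chi s$.

Take this transition, and suppose $F(\mathbb S)>2\chi$. Then an ordinary false group of $\mathbb S$ stays in $\mathbb S'$, and it has $\|\boldsymbol z_i\|/\sigma\le1+\eta$. So every ordinary group outside $\mathbb S\cup\mathbb S'$ has $r_i\le1+\theta+2\eta$. Lemma 2(ii) yields
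$$(\phi(t)-\eta)s\le\frac\theta{1+\theta}|\mathbb K\setminus\mathbb S|+(\chi+3\eta)s.$$
Since $\phi=Q\theta/(1+\theta)$, we obtain $(Q(t)-C\chi)s\le|\mathbb K\setminus\mathbb S|\le(1-t+F(\mathbb S))s$. ■

## Appendix F: Proof of Lemma 6

*Proof:* Put $t=k_l/s$ and $t'=k_{l+1}/s$. Since $Q\ge\phi$, Lemma 3 gives $\boldsymbol x^l\ne\boldsymbol x^\dagger$, so the round is far. Let $r$ be the common value of $r_i$ on $\mathbb I$. By Lemma 2(ii),
$$(1-1/r)\,(Q(t)+\gamma/4)\le Q(t)\frac{\theta}{1+\theta}+\eta.$$
Hence $1/r\ge1/(1+\theta)+c$, and so $r-\theta\le1-c$. By Lemma 2(i), each ordinary group of $\mathbb I\setminus\mathbb S^l$ has a smaller norm in $\boldsymbol z^l$ than each ordinary group of $\mathbb S^l$.

If none of the former enters $\mathbb S^{l+1}$, then at most $\eta s$ groups of $\mathbb I$ enter. Otherwise all the latter stay, and at most $(t'-t+\eta)s$ groups enter. In both cases the claim follows from $Q(t')+t'\le Q(t)+t$. ■

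## Appendix G: Proof of Lemma 7

*Proof:* There are countably many signals and sets, so we may fix $\boldsymbol x^\dagger$ and $\mathbb S$ when discarding null sets of matrices. For $i\ne j$, the difference $\|(\mathbf A^\top\mathbf A\boldsymbol x^\dagger)_i\|^2-\|(\mathbf A^\top\mathbf A\boldsymbol x^\dagger)_j\|^2$ is a nonzero polynomial in $\mathbf A$. Thus $\mathbb S^0$ is almost surely unique and locally constant in $\boldsymbol b$.

*Step 1: no ties.* We show that, almost surely, no solution $\boldsymbol x$ of $\mathrm P(\mathbb S,0,\mathbf A\boldsymbol x^\dagger)$ with at least $s+3$ nonzero groups has $\|\boldsymbol x_i\|=\|\boldsymbol x_j\|>0$ for some $i\ne j$.

Such a solution has a nonzero group $o\notin\mathbb S\cup\{i,j\}$. It also has $\boldsymbol h=\boldsymbol x-\boldsymbol x^\dagger\ne0$ and a multiplier $\boldsymbol\nu\ne0$ with
$$\mathbf A\boldsymbol h=0,\qquad\mathbf A^\top\boldsymbol\nu=\boldsymbol v\in\partial\psi_{\mathbb S}(\boldsymbol x).\tag{16}$$
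The graph of $\partial\psi_{\mathbb S}$ is a product of $N$ semialgebraic sets of dimension $d$. Fix the factors other than $i$ and $o$, and fix the directions of $\boldsymbol x_i$ and $\boldsymbol x_o$. The tie determines $\|\boldsymbol x_i\|$. The equation $\langle\boldsymbol h,\boldsymbol v\rangle=0$ then determines $\|\boldsymbol x_o\|$, because $\langle\boldsymbol h_o,\boldsymbol v_o\rangle=\|\boldsymbol x_o\|-\langle\boldsymbol x_o^\dagger,\boldsymbol v_o\rangle$. So the pairs $(\boldsymbol x,\boldsymbol v)$ form a set of dimension at most $n-2$.

For each $(\boldsymbol x,\boldsymbol v,\boldsymbol\nu)$, (16) imposes $m+n-1$ independent linear conditions on $\mathbf A$. The matrices in question thus form a semialgebraic set of dimension at most $(n-2)+m+mn-(m+n-1)=mn-1$, which is null.

*Step 2: proof of (i).* Let $\mathbb S=\mathbb S^{l'}$, with $l'<l$, be a set of an ideal run. By Lemma 3 and (a), every solution of $\mathrm P(\mathbb S,0,\mathbf A\boldsymbol x^\dagger)$ has at least $s+3$ nonzero groups. By Step 1, $\mathbb A_k$ is unique and locally constant at each solution, for every $k\le s$. The solution set is convex, so $\mathbb A_k$ is constant on it.

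Let $\boldsymbol x$ be one solution. Let $\boldsymbol x'$ solve $\mathrm P(\mathbb S,\lambda,\boldsymbol b)$ along a sequence with $\lambda\to0$ and $\boldsymbol b\to\mathbf A\boldsymbol x^\dagger$. Comparison with $\boldsymbol x+\mathbf A^+(\boldsymbol b-\mathbf A\boldsymbol x^\dagger)$ gives $\limsup\psi_{\mathbb S}(\boldsymbol x')\le\psi_{\mathbb S}(\boldsymbol x)$ and $\mathbf A\boldsymbol x'\to\mathbf A\boldsymbol x^\dagger$. By (a) the sequence is bounded, and its cluster points solve the limiting problem. Moreover, $\|\boldsymbol z_i'-\boldsymbol x_i'\|\le\lambda/\gamma$. Hence $\mathbb A_k(\boldsymbol x')=\mathbb A_k(\boldsymbol z')=\mathbb A_k(\boldsymbol x)$ eventually. Induction on $l'$ proves (i).

*Step 3: proof of (ii).* For each round $l'$, pick a group outside $\mathbb A_s(\boldsymbol x^{l'})$. If it is zero in $\boldsymbol x^\dagger$, give it a small nonzero amplitude. This yields $\boldsymbol x'\in\mathbb X$ with $\|\mathbf A\boldsymbol x'-\mathbf A\boldsymbol x^\dagger\|\le\varsigma$. By (i), in any run on $\mathbf A\boldsymbol x'$ with multipliers at most $\varsigma$, every debiased vector misses a true group of $\boldsymbol x'$. A run on $\Lambda\mathbf A\boldsymbol x'$ is $\Lambda$ times a run on $\mathbf A\boldsymbol x'$ with multipliers $\lambda_l/\Lambda$. Taking $\Lambda>\bar\lambda/\varsigma$ completes the proof. ■

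## Appendix H: Proofs of Theorem 1 and Corollary 1

We first show that one round that is not far gives the bound in Definition 1. Such a round has $\|\boldsymbol x^l-\boldsymbol x^\dagger\|\le\epsilon^{-1}(\|\boldsymbol e\|+4\bar\lambda\sqrt\mu/\gamma)$. The restriction of $\boldsymbol x^l$ to $\mathbb A_s(\boldsymbol x^l)$ is within $2\|\boldsymbol x^l-\boldsymbol x^\dagger\|$ of $\boldsymbol x^\dagger$. By (a), (c), and the choice of $\hat{\boldsymbol x}$,
$$c\|\hat{\boldsymbol x}-\boldsymbol x^\dagger\|\le\|\mathbf A\hat{\boldsymbol x}-\boldsymbol b\|+\|\boldsymbol e\|\le10\|\boldsymbol x^l-\boldsymbol x^\dagger\|+2\|\boldsymbol e\|.$$
In each proof below, $\epsilon$ is a small constant, and Lemma 1 supplies the probability.

*Proof of Theorem 1(i):* Suppose all rounds are far. With $C$ from Lemma 5, take $R\ge R_0(\gamma)$ and then $\epsilon$ so small that $(C+2)\chi+8R\eta<\gamma/2$.

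Put $B_j=Q(t_j)+t_j-1$. The hypothesis $\Gamma\ge1+\gamma$ and the bound $B_j\ge\kappa-1\ge\gamma$ give
$$t_0\le B_0-\gamma,\qquad(t_j-V(t_{j-1}))_+\le B_j-\gamma.\tag{17}$$

We claim that the first set of stage $j$ has $F\le B_j-\gamma+2\chi+4R\eta$. For $j=0$ this follows from $F\le t_0$. If it holds for $j$, then by (5) all sets of that stage have
$$F\le B_j-\gamma+2\chi+8R\eta<B_j-C\chi.$$
By Lemma 5, one of them has $F\le2\chi$. Applying (5) at most $R$ more times and using (17) proves the claim for $j+1$.

In particular, a set of the last stage has $F\le2\chi$. But (6) with $t=1$ gives $F\ge\gamma/2-\eta$, a contradiction. ■

*Proof of Theorem 1(ii):* Take $T\eta\le\gamma/8$, and let $j$ index a minimal term of (7). If $j=0$, start with one nonzero group. If $j\ge1$, start with $\lceil(V(t_{j-1})+\gamma/4)s\rceil$ nonzero groups. Give them amplitude $1$ and call their set $\mathbb K_1$. Since $V$ is increasing, every signal in $\mathbb X$ whose support contains $\mathbb K_1$ survives $jR$ rounds.

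By Lemma 7(i), small changes of this signal leave $\mathbb S^{jR}$ unchanged. Choose a set $\mathbb I$ of $\lceil(Q(t_j)+\gamma/2)s\rceil$ groups outside $\mathbb K_1\cup\mathbb S^{jR}$. This is possible because $N\ge2s$ and, for large $s$,
$$|\mathbb K_1|+|\mathbb I|\le(1-\gamma/4)s+2\le s-T.$$
Give these groups a common, sufficiently small rational amplitude. Then $\Delta_{jR}\ge\gamma/2$, and Lemma 6 keeps $\Delta_l\ge\gamma/4$ in all later rounds. The new signal survives $T$ rounds, so Lemma 7(ii) applies. ■

*Proof of Corollary 1:* Since $\theta\le1$, we have $V(t)\ge(\kappa+t)/2$ and $Q(t)\ge\kappa-t$, with equality up to $O(\rho)$. Substitution in (7) gives (8) and the sufficient condition.

The bound $\kappa^\star\le1+a$ is equivalent to $t_0\le a$ and $t_j\le(1+3a+t_{j-1})/2$ for all $j\ge1$. These imply $1=t_J\le1+3a-2^{-J}(1+2a)$, that is, $a\ge1/(3\cdot2^J-2)$. Equality throughout gives the stated schedule. ■

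## Appendix I: Proof of Theorem 2

*Proof:* (i) Suppose all rounds are far. Since $0<V'\le\frac12$ and $V(1)\ge1+\gamma/2$,
$$V(k_l/s)\ge\min\{1+\gamma/2,\ \alpha_{l+1}\}-1/s.$$
As $\mathbb S^0=\emptyset$, (5) gives $F(\mathbb S^{T-1})\le T(4\eta+1/s)$. But (6) gives $F(\mathbb S^{T-1})\ge\gamma/2-1/s-\eta$. These bounds conflict for small $\epsilon$ and large $s$.

(ii) Take $\eta\le\gamma/16$. Put $q_0=1$ and $q_{l+1}=\lceil(V(q_l/s)+\gamma/8)s\rceil$. Since $0<V'\le\frac12$, induction gives $q_l\le(\alpha_l+\gamma/4)s+2\le s-T$ for $l\le T$ and large $s$.

We construct a signal with $q_l$ nonzero rational amplitudes that survives $l$ rounds. For $l=0$, any single group will do. Given the signal for $l<T$, add $q_{l+1}-q_l$ new groups, taking them outside $\mathbb S^l$ as long as such groups remain. By Lemma 7(i), sufficiently small amplitudes leave $\mathbb S^0,\dots,\mathbb S^l$ unchanged. So the new signal still survives $l$ rounds.

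If the groups outside $\mathbb S^l$ were exhausted, then $|\mathbb K\setminus\mathbb S^l|=N-k_l\ge\phi(k_l/s)s+\gamma N$. Otherwise,
$$|\mathbb K\setminus\mathbb S^l|\ge q_{l+1}-\min\{q_l,k_l\}\ge(\phi(k_l/s)+\gamma/8)s.$$
The last step uses that $V$ increases when $k_l\le q_l$, and that $\phi$ decreases when $k_l>q_l$. Hence the new signal survives $l+1$ rounds. At $l=T$, Lemma 7(ii) applies. ■

## Appendix J: Proof of Proposition 1

*Proof:* (i) In both constructions, the number of groups added at each step does not depend on $\mathbf A$. Draw them uniformly from outside the current support, independently of $\mathbf A$. Given $\mathbf A$ and the earlier draws, they meet the set to be avoided in at most $2\rho s$ groups on average. So they meet it in more than $\sqrt\rho s$ groups with probability at most $2\sqrt\rho$. The margins in Appendices H and I absorb an overlap of $\sqrt\rho s$ when $\sqrt\rho<\gamma/16$.

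In Step 3 of Appendix G, add a single random group. It avoids all $T$ sets $\mathbb A_s(\boldsymbol x^l)$ with probability at least $1-2T\rho$.

Each radius $\varsigma$ is positive. We can therefore fix the successive amplitudes, and then $\Lambda$, as deterministic numbers for which each of the at most $T+2$ smallness requirements fails with probability at most $\rho$. Take $\Lambda$ so large that every scaled nonzero amplitude exceeds $M$. Averaging over the draws gives a fixed signal with the stated property.

(ii) Suppose both rounds are far. In round $0$, Lemma 2(ii) and $\phi(0)\ge(1+\gamma)/2$ give $\max_ir_i\ge2$. Thus every true group has $r_i\ge\sqrt{1+3/B^2}>1+2\eta$ for small $\epsilon$. So every ordinary true group has a larger norm in $\boldsymbol z^0$ than every ordinary false group. It follows that $\mathbb S^1$ contains all of the former or none of the latter. In both cases $|\mathbb K\setminus\mathbb S^1|\le\eta s$, which contradicts Lemma 2(ii) in round $1$. ■
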